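# A short proof of consistency and asymptotic normality for structural nested models in continuous time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lok (2008) showed that structural nested models in continuous time yield consistent and asymptotically normal estimators of a treatment effect, without rank preservation. This article gives a short, elementary proof of that theorem and of its two companions: unbiasedness of the estimating equations, and invariance of the treatment intensity when the mimicking outcome is added to the history. Unbiasedness follows from one identity between two time points. The invariance follows by substituting Picard iterates into the estimating equations. The asymptotics follow from an exact linearization and the law of large numbers. These proofs use no stochastic integration, no stability theory for differential equations and no Donsker theorem.

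*Key words:* Causal inference, continuous time, counterfactual outcomes, estimating equations.

## 1. Introduction

In an observational study, doctors adjust treatment to the condition of the patient, and that condition reflects earlier treatment. Ordinary regression adjustment then fails to recover the effect of treatment. The structural nested models of Robins (1992, 1998) address this problem. From the observed outcome one computes a variable $X(t)$ that imitates the outcome $Y^{(t)}$ under treatment stopped at time $t$. One then looks for the parameter value at which $X(t)$ is useless for predicting treatment changes.

Lok (2008) justified this procedure in continuous time when $X(t)$ and $Y^{(t)}$ agree only in conditional distribution. Her main theorem, Theorem 10.2, gives consistency and asymptotic normality. It rests on her Theorem 8.5, that the estimating equations are unbiased. Her Theorem 9.2 adds that they are martingales. We prove all three, as Theorems 7.3, 5.2 and 6.2 below. Two points in the wording of her Theorem 10.2 need correction, as explained after Theorem 7.3.

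We know of no other proof in this generality. Lok (2017) derives the mimicking property from regularity conditions and refers to the 2008 article for estimation. Zhang, Joffe and Small (2011) work with a deterministic model for the treatment effect. Yang, Pieper and Cools (2020) and Yang (2022) formulate no unmeasured confounding for a single baseline counterfactual, so the difficulty of a counterfactual that changes with $t$ does not arise there.

Each of the three arguments becomes simpler.

For unbiasedness, Lok first constructs a stochastic integral involving $Y^{(t-)}$. She then compares its jump part and its compensator with those for $X(t)$, by two different approximations. We keep her way of placing the grid points in the jump part [her equations (10) and (11)], but apply it to whole martingale increments. A single passage to the limit then suffices.

For the martingale result, Lok uses existence and uniqueness of the flow of a differential equation, a Gronwall estimate, and a measurability lemma whose proof is deferred to Lok (2001). We do not construct the flow. Its Picard iterates are already admissible in the estimating equations, and that is enough.

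For asymptotic normality, Lok invokes Theorem 5.21 of van der Vaart (1998), which depends on the Donsker property of Lipschitz classes. We use the classical route of linearization and a uniform law of large numbers, as in Jennrich (1969). The linearization is Carathéodory's description of a derivative by a continuous slope [see Acosta and Delgado (1994)], which requires no additional smoothness.

## 2. Setting and notation

We adopt the setting of Lok (2008). A patient is followed on a finite interval $[0,\tau]$. Treatment and covariates form a cadlag process $Z$ with values in $\mathbb R^m$. Its history is $\overline Z_t=(Z(s):s\le t)$, and $\mathcal F_t=\sigma(\overline Z_t)$. The observed outcome $Y$ and the counterfactual outcomes $Y^{(t)}$ are real random variables. The data are $n$ independent copies of $(Y,\overline Z_\tau)$, and $P_n$ denotes the sample average.

An integral $\int_s^u$ is taken path by path over $(s,u]$. We write $|\cdot|$ for the Euclidean norm and the corresponding operator norm, $\mathcal B$ for the Borel sets of $\mathbb R$, and $a^{\otimes2}=aa^\top$.

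## 3. No unmeasured confounding

Treatment changes are recorded by an $\mathcal F_t$-adapted counting process $N$ with $N(0)=0$. The following conditions are Assumptions 4.1–4.3 and 8.4 of Lok (2008), except that we do not require the intensity to be left-continuous.

**Assumption 3.1** (Bounded intensity). There is an $\mathcal F_t$-predictable process $\lambda\ge0$, bounded by a constant, such that
$$M(t)=N(t)-\int_0^t\lambda(s)\,ds$$
is an $\mathcal F_t$-martingale.

**Assumption 3.2** (Cadlag counterfactuals). The paths $t\mapsto Y^{(t)}$ are cadlag.

**Assumption 3.3** (No unmeasured confounding). $M$ remains a martingale for the filtration $\mathcal G_t=\sigma(\overline Z_t,\,Y^{(s)}:s\le t)$.

**Assumption 3.4** (No instantaneous treatment effect). Almost surely, $N$ and $Y^{(\cdot)}$ have no jump time in common.

By Assumption 3.1, the measure $P(d\omega)\,(dN(t)+\lambda(t)\,dt)$ is finite. Bounded convergence therefore gives
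$$E\int_0^\tau H_k\,dM\longrightarrow E\int_0^\tau H\,dM \tag{1}$$
whenever the processes $H_k$ are jointly measurable, uniformly bounded and converge pointwise to $H$. They need not be adapted.

## 4. Mimicking the counterfactuals

The treatment effect is described by the infinitesimal shift-function $D(y,t)=D(y,t;\overline Z_t)$, which is $\mathcal F_t$-measurable for each $(y,t)$. The process $X$ is the continuous solution of
$$X'(t)=D(X(t),t),\qquad X(\tau)=Y. \tag{2}$$
Each of Lok's three theorems has the following hypothesis.

**Assumption 4.1** (Mimicking). For each $t\in[0,\tau]$, the pairs $(X(t),\overline Z_t)$ and $(Y^{(t)},\overline Z_t)$ have the same distribution.

Theorems 5.2 and 7.3 use only this assumption and the continuity of the paths of $X$. Equation (2) enters in Section 6. Rank preservation, which we do not assume, is the stronger condition $X(t)=Y^{(t)}$.

## 5. Unbiased estimating equations

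The estimating equations are indexed by random functions $h_t(y)$. The class below contains all functions $h_t(y,\overline Z_{t-})$ allowed by Restriction 8.1 of Lok (2008).

**Restriction 5.1.** Each $h_t:\mathbb R\times\Omega\to\mathbb R$ is $\mathcal B\otimes\mathcal F_t$-measurable, and:

(a) $|h_t(y)|$ is bounded by a constant;

(b) for every $\omega$, $t$ and $y$, we have $h_s(z)\to h_t(y)$ as $s\uparrow t$ and $z\to y$.

**Theorem 5.2** (Unbiasedness). *Under Assumptions 3.1–3.4 and 4.1, every $h$ satisfying Restriction 5.1 has*
$$E\int_0^\tau h_t(X(t))\,dM(t)=0 .$$

The idea is to use mimicking at the right end of a short interval and no unmeasured confounding at its left end.

*Proof.* For $s<u$,
$$
\begin{aligned}
E\big[h_s(X(u))\,(M(u)-M(s))\big]
&=E\big[h_s(Y^{(u)})\,(M(u)-M(s))\big]\\
&=E\big[\{h_s(Y^{(u)})-h_s(Y^{(s)})\}\,(M(u)-M(s))\big].
\end{aligned}\tag{3}
$$
The first equality holds by Assumption 4.1, because $h_s(y)(M(u)-M(s))$ is a measurable function of $(y,\overline Z_u)$. The second holds by Assumption 3.3, because $h_s(Y^{(s)})$ is bounded and $\mathcal G_s$-measurable.

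Cut $(0,\tau]$ into $2^k$ equal intervals, and let $(s_k(t),u_k(t)]$ be the one containing $t$. Summing (3) over these intervals gives
$$E\int_0^\tau h_{s_k(t)}\big(X(u_k(t))\big)\,dM(t)
=E\int_0^\tau\Big\{h_{s_k(t)}\big(Y^{(u_k(t))}\big)-h_{s_k(t)}\big(Y^{(s_k(t))}\big)\Big\}\,dM(t).$$
Here $s_k(t)<t\le u_k(t)$, and both endpoints converge monotonically to $t$. Since $X$ is continuous and $Y^{(\cdot)}$ is cadlag, Restriction 5.1 and (1) yield
$$E\int_0^\tau h_t(X(t))\,dM(t)=E\int_0^\tau\big\{h_t(Y^{(t)})-h_t(Y^{(t-)})\big\}\,dM(t). \tag{4}$$
The integrand on the right vanishes outside the set of jump times of $Y^{(\cdot)}$. That set is countable, so it is null for $\lambda(t)\,dt$. By Assumption 3.4 it is almost surely null for $dN$ as well. ∎

## 6. Adding $X(t)$ to the history: a martingale result

We now show that knowing $X(t)$ does not change the rate of treatment changes. This requires some regularity of $D$.

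**Assumption 6.1** (Regularity of $D$). For every $\omega$, the function $D(y,t)$ is bounded, right-continuous in $t$, and Lipschitz in $y$ with a constant $L(\omega)$ not depending on $t$. Equation (2) holds in the integrated form
$$X(s)=X(t)-\int_s^tD(X(r),r)\,dr,\qquad s\le t. \tag{5}$$

The hypotheses of Lok's Theorem 9.2 imply this. They include boundedness and the Lipschitz condition, and for each $\omega$ they make $D$ continuous on each of finitely many time intervals $[t_1,t_2)$ covering $[0,\tau)$.

**Theorem 6.2** (Invariance of the intensity). *Under Assumptions 3.1–3.4, 4.1 and 6.1, the $\sigma$-algebras $\mathcal H_t=\sigma(\overline Z_t,X(t))$ form a filtration. The process $N$ has intensity $\lambda$ for this filtration and for its usual augmentation.*

*Proof.* For $s\le t$ define the Picard iterates
$$x_0(s,t,y)=y,\qquad x_{j+1}(s,t,y)=y-\int_s^tD\big(x_j(r,t,y),r\big)\,dr .$$
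By induction, $x_j$ is continuous in $(s,t,y)$, and $x_j(s,t,\cdot)$ is $\mathcal B\otimes\mathcal F_t$-measurable. Indeed, continuity passes from $x_j$ to $x_{j+1}$ by bounded convergence. Measurability passes because the integrand is bounded and right-continuous in $r$, so the integral is a limit of Riemann sums taken at right endpoints. Subtracting (5) from the recursion gives, again by induction,
$$\big|x_j(s,t,X(t))-X(s)\big|\le 2\sup_r|X(r)|\,\frac{L^j(t-s)^j}{j!}\longrightarrow0 . \tag{6}$$
In particular $X(s)$ is $\mathcal H_t$-measurable, so $(\mathcal H_t)$ is a filtration.

Fix $s<u$, an event $A\in\mathcal F_s$ and a bounded continuous function $f$. Put $h_t(y)=1_A\,f(x_j(s,t,y))$ for $t\in(s,u]$, and $h_t=0$ otherwise. This $h$ satisfies Restriction 5.1. Apply Theorem 5.2 and let $j\to\infty$. By (6) and (1),
$$E\big[1_A\,f(X(s))\,(M(u)-M(s))\big]=0 .$$
The variables $1_Af(X(s))$ are closed under products and generate $\mathcal H_s$. By the monotone class theorem, $M$ is an $\mathcal H_t$-martingale.

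If $A\in\bigcap_{r>s}\mathcal H_r$, then $E[1_A(M(u)-M(r))]=0$ for $s<r<u$, and (1) allows $r\downarrow s$. Adding null sets changes nothing, so $M$ is a martingale for the augmentation too. Finally, $\lambda$ stays predictable when the filtration is enlarged. ∎

## 7. Consistency and asymptotic normality

Let $\lambda_\theta$ and $D_\psi$ be correctly specified models, and let $X_\psi$ solve (2) with $D_\psi$ in place of $D$. Write $\beta=(\theta,\psi)\in\mathbb R^d$. At the true value $\beta_0=(\theta_0,\psi_0)$ we have $\lambda_{\theta_0}=\lambda$ and $X_{\psi_0}=X$. For $\mathbb R^d$-valued functions $h^\beta_t(y)=h^\beta_t(y,\overline Z_{t-})$, define
$$g_\beta=\int_0^\tau h^\beta_t(X_\psi(t))\,\big(dN(t)-\lambda_\theta(t)\,dt\big),\qquad \Psi_n(\beta)=P_ng_\beta,\qquad \Psi(\beta)=Eg_\beta .$$
As in Lok (2008), it is understood that these integrals are defined and are measurable functions of the data. The next two assumptions are contained in the hypotheses of her Theorem 10.2.

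**Assumption 7.1** (Continuity and identification). The parameter ranges over a compact set $K$ containing $\beta_0$, and:

(a) the components of $h^{\beta_0}$ satisfy Restriction 5.1;

(b) $h^\beta_t(y)$ and $\lambda_\theta(t)$ are bounded by a constant;

(c) for each $(t,\omega)$, the maps $(\beta,y)\mapsto h_t^\beta(y)$, $\theta\mapsto\lambda_\theta(t)$ and $\psi\mapsto X_\psi(t)$ are continuous;

(d) $\Psi(\beta)\ne0$ for $\beta\ne\beta_0$.

**Assumption 7.2** (Differentiability). For $\beta$ in an open ball $U\subset K$ centered at $\beta_0$, the three maps in Assumption 7.1(c) are differentiable, with derivatives bounded by a constant.

**Theorem 7.3** (Consistency and asymptotic normality). *Let Assumptions 3.1–3.4, 4.1 and 7.1 hold.*

*(a) $\Psi(\beta_0)=0$, and all estimators $\hat\beta_n\in K$ with $\Psi_n(\hat\beta_n)=o_P(1)$ converge in probability to $\beta_0$.*

*(b) Let Assumption 7.2 hold as well. Then on $U$ the function $g_\beta$ has a derivative $\dot g_\beta$, and $\Psi$ has derivative $E\dot g_\beta$. The latter is continuous if the derivatives in Assumption 7.2 are. The matrix $W_0=Eg_{\beta_0}^{\otimes2}$ is finite.*

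*(c) Let, in addition, $V_0=E\dot g_{\beta_0}$ be nonsingular. Then there are estimators $\hat\beta_n\in K$ with $\Psi_n(\hat\beta_n)=o_P(n^{-1/2})$, and all such estimators satisfy*
$$\sqrt n\,(\hat\beta_n-\beta_0)\rightsquigarrow\mathcal N\big(0,\;V_0^{-1}W_0(V_0^{-1})^\top\big).$$
*Moreover, $\Psi_n$ has an exact zero with probability tending to one.*

The wording differs from Lok's in two places, and both changes are necessary.

First, she defines an almost zero by $\Psi_n(\hat\beta_n)=o_P(1)$. For normality the rate in (c) must be meant, and the theorem of van der Vaart that she applies requires it. Without the rate, one could shift any of the estimators in (c) by $n^{-1/4}$ times a unit vector.

Second, she asserts that $\Psi$ is continuously differentiable, which tacitly takes the derivatives of $\lambda_\theta$ and $X_\psi$ to be continuous. For example, let $\lambda_\theta=1+\theta+\theta^2\sin(1/\theta)$ near $\theta_0=0$, and let one component of $h$ equal $1$. The corresponding component of $\Psi$ is $\tau(1-\lambda_\theta)$, whose derivative is bounded but discontinuous. Part (c) does not need continuous derivatives.

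*Proof of Theorem 7.3.* Put $G=C(1+N(\tau))$, with $C$ a sufficiently large constant. Then $EG<\infty$.

(a) Theorem 5.2 gives $\Psi(\beta_0)=0$. We have $|g_\beta|\le G$, and $g_\beta$ is continuous in $\beta$ by bounded convergence. By Lemma A.1 in the Appendix, $\Psi$ is continuous and
$$|\Psi(\hat\beta_n)|\le|\Psi_n(\hat\beta_n)|+\sup_K|\Psi_n-\Psi|=o_P(1).$$
For each $\varepsilon>0$, $|\Psi|$ is bounded away from zero on the compact set $\{\beta\in K:|\beta-\beta_0|\ge\varepsilon\}$. Consistency follows.

(b) By the chain rule, $h_t^\beta(X_\psi(t))$ and $h_t^\beta(X_\psi(t))\lambda_\theta(t)$ have uniformly bounded derivatives on $U$. Their difference quotients are thus uniformly bounded too. Bounded convergence lets us differentiate under the integral and the expectation, and it preserves continuity of the derivatives. We also obtain
$$|\dot g_{\beta_0}|\le G,\qquad |g_\beta-g_{\beta_0}|\le G\,|\beta-\beta_0| \tag{7}$$
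for $\beta\in U$. Outside $U$, the distance $|\beta-\beta_0|$ is bounded below and $|g_\beta-g_{\beta_0}|\le2G$. So (7) holds on all of $K$ after enlarging $C$.

For $W_0$ it suffices to show $EN(\tau)^2<\infty$. Apply Theorem 5.2 to $h_t=N(t-)\wedge k$ and let $k\to\infty$. By monotone convergence,
$$\tfrac12E\big[N(\tau)(N(\tau)-1)\big]=E\int_0^\tau N(t-)\,dN(t)=E\int_0^\tau N(t-)\lambda(t)\,dt<\infty .$$

(c) With $v=\beta-\beta_0$, define the slope matrices
$$Q_{\beta_0}=\dot g_{\beta_0},\qquad Q_\beta=\dot g_{\beta_0}+\frac{(g_\beta-g_{\beta_0}-\dot g_{\beta_0}v)\,v^\top}{|v|^2}\quad(\beta\ne\beta_0).$$
Then $g_\beta=g_{\beta_0}+Q_\beta v$. Writing $V_n(\beta)=P_nQ_\beta$, we have the exact identity
$$\Psi_n(\beta)=\Psi_n(\beta_0)+V_n(\beta)(\beta-\beta_0). \tag{8}$$
The map $\beta\mapsto Q_\beta$ is continuous on $K$; at $\beta_0$ this is the definition of the derivative. By (7), $|Q_\beta|\le3G$. Lemma A.1 shows that $V_n$ converges uniformly to the continuous function $EQ_\beta$. Hence
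$$V_n(\beta_n)\xrightarrow{P}V_0\quad\text{whenever}\quad\beta_n\xrightarrow{P}\beta_0 . \tag{9}$$
Also, $\sqrt n\,\Psi_n(\beta_0)\rightsquigarrow\mathcal N(0,W_0)$ by the central limit theorem.

Suppose that $\Psi_n(\hat\beta_n)=o_P(n^{-1/2})$. By (a) and (9), $V_n(\hat\beta_n)$ is invertible with probability tending to one. On that event, (8) gives
$$\sqrt n(\hat\beta_n-\beta_0)=V_n(\hat\beta_n)^{-1}\sqrt n\,\big\{\Psi_n(\hat\beta_n)-\Psi_n(\beta_0)\big\}=-V_0^{-1}\sqrt n\,\Psi_n(\beta_0)+o_P(1).$$
This proves asymptotic normality.

For existence, consider $\beta_n=\beta_0-V_0^{-1}\Psi_n(\beta_0)$, which lies in $U$ with probability tending to one. By (8) and (9),
$$\Psi_n(\beta_n)=\{I-V_n(\beta_n)V_0^{-1}\}\Psi_n(\beta_0)=o_P(n^{-1/2}).$$
A minimizer $\hat\beta_n$ of $|\Psi_n|$ over $K$ does at least as well. [A criterion that is measurable in the data and continuous on a compact Euclidean parameter set has a measurable minimizer; see Jennrich (1969), Lemma 2.]

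For exact zeros we use a fixed point, an idea that goes back to Aitchison and Silvey (1958). Choose a closed ball $B\subset U$, with center $\beta_0$ and radius $\delta>0$, on which $|I-V_0^{-1}EQ_\beta|\le1/4$. With probability tending to one, $\sup_B|I-V_0^{-1}V_n|\le1/2$ and $|V_0^{-1}\Psi_n(\beta_0)|\le\delta/2$. By (8), the continuous map $\beta\mapsto\beta-V_0^{-1}\Psi_n(\beta)$ then sends $B$ into itself. Brouwer's theorem gives a fixed point, which is a zero of $\Psi_n$. ∎

Theorem 6.2 was not used in this proof. It serves to simplify the variance, as in Corollary 10.4 of Lok (2008).

**Corollary 7.4** (Asymptotic variance). *Let the conditions of Theorem 7.3(b) and Assumption 6.1 hold. Then*
$$W_0=E\int_0^\tau h_t^{\beta_0}(X(t))^{\otimes2}\lambda(t)\,dt .$$
*If the entries of $\partial_\beta h^\beta$ at $\beta_0$ satisfy Restriction 5.1, then, with all derivatives taken at $\beta_0$,*
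$$V_0=\left(-E\int_0^\tau h^{\beta_0}_t(X(t))\,\partial_\theta\lambda_\theta(t)\,dt,\;\;E\int_0^\tau\partial_yh_t^{\beta_0}(X(t))\,\partial_\psi X_\psi(t)\,dM(t)\right).$$

*Proof.* For a counting process with bounded intensity and a bounded predictable process $H$, one has $E(\int H\,dM)^{\otimes2}=E\int H^{\otimes2}\lambda\,dt$ [Andersen et al. (1993), Proposition II.4.1]. By Theorem 6.2 this applies to $H(t)=h_t^{\beta_0}(X(t))$, which is left-continuous and $\mathcal H_t$-adapted. For $V_0$, the chain rule gives the displayed matrix plus $E\int\partial_\beta h^\beta_t(X(t))\,dM(t)$, which vanishes by Theorem 5.2. ∎

## 8. Discussion and extensions

Several conditions of Lok (2008) were not needed. These are left-continuity of $\lambda$, finiteness of the number of jumps of $Z$, and Lipschitz continuity of $D$ in time. Her Restriction 10.1(e) appears only in Corollary 7.4. In Theorems 5.2 and 6.2, boundedness of $\lambda$ served only to obtain (1), so $EN(\tau)<\infty$ is enough there.

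For multivariate $N$, Theorems 5.2 and 6.2 apply to each component. If $g_\beta$ is a sum of integrals, one for each component, the proof of Theorem 7.3 goes through with the total number of jumps in the definition of $G$.

Assumption 3.4 entered only in the last sentence of the proof of Theorem 5.2. Without it, (4) gives the bias exactly:
$$E\int_0^\tau h_t(X(t))\,dM(t)=E\sum_{t\le\tau:\ \Delta N(t)=1}\big\{h_t(Y^{(t)})-h_t(Y^{(t-)})\big\}.$$
Under the other assumptions, bias can thus arise only from jumps of the counterfactual outcome at the moments when treatment changes. Lok (2008) refers to her thesis for a study of the necessity of Assumption 3.4. We have not consulted the thesis and claim no priority for this formula.

## Appendix: A uniform law of large numbers

The following lemma is classical [Jennrich (1969), Theorem 2]. We include its proof for completeness.

**Lemma A.1.** *Let $K\subset\mathbb R^d$ be compact. Let $f_\beta$, $\beta\in K$, be vector- or matrix-valued measurable functions of one observation, continuous in $\beta$, with $E\sup_K|f_\beta|<\infty$. Then $Ef_\beta$ is continuous in $\beta$, and $\sup_K|P_nf_\beta-Ef_\beta|\to0$ almost surely.*

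*Proof.* Let $w_\delta=\sup\{|f_\beta-f_\gamma|:\beta,\gamma\in K,\ |\beta-\gamma|<\delta\}$. It is measurable, since the supremum can be restricted to a countable dense set. Uniform continuity and dominated convergence give $Ew_\delta\to0$ as $\delta\downarrow0$. In particular $Ef_\beta$ is continuous. Cover $K$ by open balls of radius $\delta$ with centers $\beta_1,\dots,\beta_J\in K$. Then
$$\sup_K|P_nf_\beta-Ef_\beta|\le\max_{j\le J}|P_nf_{\beta_j}-Ef_{\beta_j}|+P_nw_\delta+Ew_\delta .$$
By the strong law, the right side tends to $2Ew_\delta$ almost surely. Let $\delta\downarrow0$ along a sequence. ∎
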